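\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ns}{\operatorname{ns}}
\newcommand{\Sc}{\mathcal S}
\newcommand{\W}{\mathcal W}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ex}{\mathbb E}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Exact strong converse exponents for private communication\\
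with bounded leakage and in trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Hirche, and Tomamichel found the strong converse exponent of
finite-dimensional quantum wiretap channels for the fidelity to a perfect
secret key. We extend their theorem in two directions, for the same class of
channels. First, we determine the exponent at every pair of message rate and
permitted leakage rate. It is given by a regularized R\'enyi private
information with two parameters, and zero leakage is their theorem. Second,
we determine the exponent in trace distance, for key transmission and for key
generation, with Eve's reference state either optimized or equal to her actual
marginal. It is given by a regularized Petz-type quantity that includes an
optimization over tests on Bob's output. This quantity equals the
two-parameter R\'enyi private information when Eve is classical, but not in
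general. Finally, we show that the exponent of success probability minus
secrecy error can be discontinuous in the rate, and so has no formula of this
kind.
\end{abstract}

\section{Introduction}\label{sec:intro}
In private communication, Alice uses a channel $\W:A\to BE$ to convey a
uniformly random message to Bob, who holds $B$, without disclosing it to Eve,
who holds $E$. The highest rate at which this is possible with vanishing
error is the private capacity $P(\W)$ \cite{CWY,Devetak}. Above this rate the
performance of every code decays exponentially \cite{BT,CHT}, and the slowest
possible decay defines the \emph{strong converse exponent}. Unlike the
capacity, the exponent is sensitive to how performance is measured.
Throughout, channels are finite-dimensional and memoryless, and communication
is unassisted.

An $(n,M)$ \emph{transmission code} $\Cc$ consists of input states $\rho_m$
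on $A^n$ and a POVM $\{\Lambda_m\}_{m=1}^M$ on $B^n$. We write
$\rho_{M\widehat ME^n}$ for the joint state of the uniform message, Bob's
estimate, and Eve's output, and $\kappa=M^{-1}\sum_m\proj{mm}$ for a perfect
key. Our first criterion permits leakage at a rate $L\ge0$, in the spirit of
the rate--equivocation problem \cite{Wyner,CK}. With
$F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1^2$, put
\begin{equation}
 F_L(\Cc):=\max\bigl\{F(\rho_{M\widehat ME^n},\xi):
 \xi,\sigma\text{ states},\ \xi\le e^{nL}\kappa\otimes\sigma_{E^n}\bigr\}.
 \label{eq:FL}
\end{equation}
In the target state $\xi$ the two keys agree, and their min-entropy given Eve
is at least $\log M-nL$. For $L=0$ the target is a perfect secret key. For
$nL\ge\log M$, the quantity $F_L(\Cc)$ is Bob's success probability. Our second
criterion is the trace distance, which is the one used in composable security.
It has two standard versions,
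\begin{equation}
 G^\up(\Cc):=1-\min_\sigma\tfrac12\|\rho_{M\widehat ME^n}-\kappa\otimes\sigma\|_1,
 \qquad
 G^\dn(\Cc):=1-\tfrac12\|\rho_{M\widehat ME^n}-\kappa\otimes\rho_{E^n}\|_1.
 \label{eq:G}
\end{equation}
For $\sharp\in\{\up,\dn\}$, and with suprema over codes with $\log M\ge nR$,
the exponents are
\begin{equation}
 E_F(R,L):=\liminf_{n\to\infty}-\frac1n\log\sup_\Cc F_L(\Cc),\qquad
 E_T^\sharp(R):=\liminf_{n\to\infty}-\frac1n\log\sup_\Cc G^\sharp(\Cc).
 \label{eq:exponents}
\end{equation}

Exponential strong converses at $P(\W)$ were proved by Wilde \cite{Wilde} for
degradable channels and by Beigi and Tomamichel \cite{BT} without that
assumption. The closest earlier result is due to Cheng, Hirche, and Tomamichel
\cite{CHT}. They introduce a regularized R\'enyi private information
$P_\alpha(\W)$, show by the method of \cite{CT} that it tends to $P(\W)$ as
$\alpha\searrow1$, and prove \cite[Theorem~2.6]{CHT}
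\begin{equation}
 E_F(R,0)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}[R-P_\alpha(\W)].
 \label{eq:CHT}
\end{equation}
For the trace distance, their Proposition~5.2 and Appendix~A give the bounds
\begin{equation}
 \sup_{\alpha>1}\frac{\alpha-1}{2\alpha-1}[R-P_\alpha(\W)]
 \le E_T^\up(R)\le E_F(R,0),
 \label{eq:CHT-trace}
\end{equation}
neither of which is tight in general.

Exact exponents are also known for the two ingredients of a wiretap code.
Mosonyi and Ogawa \cite{MO} treat classical-quantum coding without secrecy.
For privacy amplification, Rubboli and Tomamichel \cite{RT} treat a composable
fidelity criterion. Cheng, Gao, Li, and Qiu \cite{CGLQ} and Regula and Cheng
\cite{RC} show that the trace-distance bound of \cite{SGC} is tight for
two-universal hashing, and \cite{CGLQ} also treats soft covering by random
codebooks. These trace-distance results concern a fixed i.i.d.\ source and a
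prescribed random ensemble, and they involve no decoder. Here we optimize over
all encoders and decoders, and Bob's success may be correlated with Eve's
state.

We determine $E_F(R,L)$ and $E_T^\sharp(R)$ for every channel and all
$R,L\ge0$. As in \eqref{eq:CHT}, the formulas are regularized. Their new
feature is that Bob and Eve receive independent R\'enyi orders. The converses
adapt the arguments of \cite{CHT}. Achievability uses a different method. We
turn the information quantity into a family of tests on Bob's output, and we
turn the tests into a code with the matrix Chernoff bound. No coding theorem
or change of channel is needed, so we also obtain a short new proof of
\eqref{eq:CHT}.

Section~\ref{sec:results} states the results, and
Section~\ref{sec:properties} relates the information quantities to tests.
The converse and achievability proofs are in Sections~\ref{sec:converse}
and~\ref{sec:coding}. Section~\ref{sec:classical} specializes to classical
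channels. Appendix~\ref{sec:gap} concerns the reliability--secrecy gap, whose
exponent was left open in \cite{CHT}.

\section{Main results and discussion}\label{sec:results}
We use natural logarithms, put $[a]_+=\max\{a,0\}$ and $d_B=\dim B$, and write
$\Sc(B)$ for the states on $B$. The zeroth power of a positive semidefinite
operator is the identity. The two parameters range over
\begin{equation}
 \Delta:=\{(u,v):0\le v\le u\le1\},\qquad\text{and we always put }
 \beta:=\frac1{1+v}.
\end{equation}
Eve's admissible reference states are
\begin{equation}
 \Sigma_n^\up:=\Sc(E^n),\qquad
 \Sigma_n^\dn:=\{\Tr_{B^n}\W^{\otimes n}(\rho):\rho\in\Sc(A^n)\}.
\end{equation}
Both families are convex and closed under tensor products.

\subsection{R\'enyi private information with two parameters}
Let $\omega=\sum_xp_x\proj x\otimes\omega_{BE,x}$ be a finite ensemble with
all $p_x>0$. For positive semidefinite $Y,\gamma,\sigma$, put
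\begin{equation}
 \mathcal T_x^\dagger(Y):=\Tr_B[(Y\otimes I_E)\omega_{BE,x}],\qquad
 K_v(\gamma,\sigma):=\bigl\|\sigma^{v/2}\gamma\sigma^{v/2}\bigr\|_\beta,
\end{equation}
where $\|Z\|_\beta=(\Tr|Z|^\beta)^{1/\beta}$.

\begin{definition}[Two-parameter R\'enyi private information]\label{def:Psi}
For $(u,v)\in\Delta$, $\sigma\in\Sc(E)$, and faithful $\tau\in\Sc(B)$, let
\begin{align}
 g_x(\tau,\sigma)&:=\max_{\eta\in\Sc(B)}
 K_v\bigl(\mathcal T_x^\dagger(\tau^{-u/2}\eta^u\tau^{-u/2}),\sigma\bigr),\\
 \Psi_{u,v}(\omega|\sigma)&:=\inf_\tau\,(1+v-u)
 \log\sum_xp_x\,g_x(\tau,\sigma)^{\frac1{1+v-u}}.
\end{align}
At $(u,v)=(1,0)$ the last expression means $\inf_\tau\log\max_xg_x$. For a
channel, define
\begin{equation}
 \Psi_{u,v}^\sharp(\W):=\sup_{n\ge1}\frac1n\sup_{\omega,\ \sigma\in\Sigma_n^\sharp}
 \Psi_{u,v}(\omega|\sigma),
\end{equation}
where $\omega$ ranges over the outputs of finite input ensembles for
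$\W^{\otimes n}$.
\end{definition}

Two edges of $\Delta$ give known quantities. Let $0<u<1$ and
$\alpha=1/(1-u)$. Then $\Psi_{u,0}(\omega|\sigma)/u$ is the sandwiched
R\'enyi mutual information of order $\alpha$ between $X$ and $B$. On the
diagonal, the identity
\begin{equation}
 \|Z\|_\beta=\inf\{\Tr Z\nu^{-v}:\nu\text{ a faithful state}\},\qquad Z\ge0,
 \label{eq:quasi-norm}
\end{equation}
turns our definition into \cite[Definition~2.1]{CHT}. (The restriction to
supports made there is immaterial by \cite[Corollary~3.3]{CHT}.) Hence
\begin{equation}
 \Psi_{u,u}^\up(\W)=uP_\alpha(\W).
 \label{eq:diagonal}
\end{equation}

\subsection{Strong converse exponent with leakage}
\begin{theorem}[Exact exponent at every leakage rate]\label{thm:leakage}
For every finite-dimensional channel $\W:A\to BE$ and all $R,L\ge0$, the first
liminf in \eqref{eq:exponents} is a limit, and
\begin{equation}
 E_F(R,L)=\sup_{0\le v\le u\le1}\bigl\{uR-vL-\Psi_{u,v}^\up(\W)\bigr\}.
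 \label{eq:leakage}
\end{equation}
For $L=0$, the supremum may be restricted to $0<v=u<1$.
\end{theorem}
By \eqref{eq:diagonal}, the case $L=0$ is \eqref{eq:CHT}. For $L>R$, secrecy
imposes no constraint and we obtain the exponent for classical communication.
The theorem gives the whole trade-off between these two cases.

\subsection{Strong converse exponent in trace distance}
A \emph{tested ensemble} for $\W$ is a finite input ensemble $(p_x,\rho_x)$
with $p_x>0$, together with operators $0\le T_x\le I_B$ that are not all zero.
We associate with it
\begin{equation}
 \gamma_x:=\Tr_B[(T_x\otimes I_E)\W(\rho_x)],\qquad
 N:=\Bigl\|\sum_xp_xT_x\Bigr\|_\infty^{-1}\ge1.
\end{equation}
Thus $\gamma_x$ is Eve's subnormalized state when Bob's test accepts. Such
families of tests are familiar from the meta-converse for channel coding
\cite{Matthews}.

\begin{definition}[Petz-type private information]\label{def:Gamma}
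For $(u,v)\in\Delta$, let
\begin{equation}
 \Gamma_{u,v}^\sharp(\W):=\sup_{n\ge1}\frac1n\sup
 \Bigl\{u\log N+(1+v)\log\sum_xp_x\Tr\gamma_x^\beta\sigma^{1-\beta}\Bigr\},
 \label{eq:Gamma}
\end{equation}
where the inner supremum is over tested ensembles for $\W^{\otimes n}$ and
$\sigma\in\Sigma_n^\sharp$.
\end{definition}
For $\sharp={\up}$, H\"older's inequality eliminates $\sigma$, and the second
term takes the Gallager form $\log\Tr(\sum_xp_x\gamma_x^\beta)^{1+v}$.

\begin{theorem}[Exact exponent in trace distance]\label{thm:trace}
For every finite-dimensional channel $\W:A\to BE$, every $R\ge0$, and
$\sharp\in\{\up,\dn\}$, the second liminf in \eqref{eq:exponents} is a limit,
and
\begin{equation}
 E_T^\sharp(R)=\sup_{0\le v\le u\le1}\frac{uR-\Gamma_{u,v}^\sharp(\W)}{1+v}.
 \label{eq:trace}
\end{equation}
\end{theorem}

The two information quantities have the same structure.
Lemmas~\ref{lem:tests-upper} and~\ref{lem:tests-lower} show that replacing
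$\Tr\gamma_x^\beta\sigma^{1-\beta}$ in \eqref{eq:Gamma} by its sandwiched
version $K_v(\gamma_x,\sigma)^\beta$ gives exactly $\Psi_{u,v}^\sharp$. We say
that \emph{Eve is classical} if dephasing $E$ in a fixed basis leaves $\W$
unchanged. The systems $A$ and $B$ may still be quantum.

\begin{proposition}\label{prop:comparison}
On $\Delta$ we have
$0\le\Gamma_{u,v}^\sharp(\W)\le\Psi_{u,v}^\sharp(\W)\le u\log d_B$.
If Eve is classical, then $\Gamma_{u,v}^\sharp(\W)=\Psi_{u,v}^\sharp(\W)$.
\end{proposition}
For classical Eve the tests therefore disappear from \eqref{eq:trace}, and
comparison with \eqref{eq:leakage} shows that $E_T^\up(R)$ is the unique
solution $L$ of $E_F(R,L)=L$. For quantum Eve,
Proposition~\ref{prop:separation} shows that substituting $\Psi^\up$ for
$\Gamma^\up$ in \eqref{eq:trace} can give a strictly smaller value.

For the following class of channels the regularization disappears as well.

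\begin{corollary}[Single-letter exponents]\label{cor:single}
Let $W$ be a classical channel in which Bob's output is a function of the
input. With $D_q:=D(q_{E|A}\|W_{E|A}\mid q_A)$ and minima over joint laws
$q_{AE}$,
\begin{align}
 E_F(R,L)&=\min_q\Bigl\{D_q+\bigl[R-\min\{H(B)_q,\ H(B|E)_q+L\}\bigr]_+\Bigr\},
 \label{eq:single-F}\\
 E_T^\up(R)&=\min_q\max\Bigl\{D_q,\ D_q+R-H(B)_q,\
 \tfrac12\bigl(D_q+R-H(B|E)_q\bigr)\Bigr\}.
 \label{eq:single-T}
\end{align}
\end{corollary}
When $A=B=E$ has $d$ values, \eqref{eq:single-T} gives $\max\{R/2,R-\log d\}$,
in agreement with \cite[Proposition~A.2]{CHT}.

\subsection{Secret-key generation and other error criteria}
In a \emph{generation code}, Alice may draw $m$ from any distribution on
$\{1,\dots,M\}$, while the target key remains uniform. Define
$E_{T,\mathrm{gen}}^\sharp(R)$ by \eqref{eq:G} and \eqref{eq:exponents} using
such codes.

\begin{theorem}[Key generation in trace distance]\label{thm:generation}
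For every finite-dimensional channel, every $R\ge0$, and
$\sharp\in\{\up,\dn\}$,
\begin{equation}
 E_{T,\mathrm{gen}}^\sharp(R)=\sup_{0\le u\le1}
 \frac{uR-\Gamma_{u,u}^\sharp(\W)}{1+u}.
 \label{eq:generation}
\end{equation}
If Eve is classical and $\sharp={\up}$, this equals the left side of
\eqref{eq:CHT-trace}.
\end{theorem}
For the fidelity to a perfect key, generation and transmission have the same
exponent \cite{CHT}. In trace distance they do not. For $A=B=E$ we have
$\Gamma^\up_{u,u}=0$ by \eqref{eq:deterministic}, so the generation exponent
is $R/2$, which is smaller than $E_T^\up(R)$ when $R>2\log d$.

The authors of \cite{CHT} also ask for the exponent of Bob's success
probability minus the secrecy error, and for its relation to $E_F(R,0)$. We do
not determine this exponent in general. Appendix~\ref{sec:gap} shows that it
can be discontinuous in $R$, that it can lie on either side of $E_F(R,0)$, and
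that it encodes the reliability function of an arbitrary classical channel.

\section{The information quantities and their properties}\label{sec:properties}
We use the following standard facts for $Y,Z\ge0$. The Araki--Lieb--Thirring
inequality \cite{Araki} states that $\Tr(ZYZ)^p\le\Tr Z^pY^pZ^p$ for $p\ge1$,
with the reverse inequality for $0<p\le1$. Rotfel'd's inequality \cite{Bhatia}
gives $\Tr(Y+Z)^\beta\le\Tr Y^\beta+\Tr Z^\beta$. The pinching inequality
\cite{Hayashi} states that $Y\le J\sum_i\Pi_iY\Pi_i$ for any family of at most
$J$ projections that sum to the identity.

\subsection{The sandwiched overlap}
\begin{lemma}\label{lem:K}
Let $0\le v\le1$, let $\gamma\ge0$, and let $\sigma,\xi$ be states.
\begin{enumerate}
\item[(a)] $K_v(\gamma,\sigma)$ is continuous, monotone, concave, and
homogeneous of degree one in $\gamma$. It is multiplicative under tensor
products and at most $\Tr\gamma$. Moreover,
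$K_v(\sum_{i=1}^J\gamma_i,\sigma)\le J^2\max_iK_v(\gamma_i,\sigma)$ for
$\gamma_i\ge0$.
\item[(b)] If $\xi\le c\sigma$, then
$F(\gamma,\xi)\le K_v(\gamma,\xi)\le c^vK_v(\gamma,\sigma)$.
\item[(c)] $\Tr\gamma^\beta\sigma^{1-\beta}\le K_v(\gamma,\sigma)^\beta$, with
equality if $\gamma$ and $\sigma$ commute.
\item[(d)] Let $\gamma\ne0$, and let $\sigma$ be faithful with at most $J$
distinct eigenvalues in dimension $d$. Then there are $c\ge1$ and a state
$\xi\le c\sigma$ such that
\[
 K_v(\gamma,\sigma)\le J^3(1+\log d)^2\,c^{-v}F(\gamma,\xi).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), monotonicity and concavity follow from \eqref{eq:quasi-norm}, and the
bound by $\Tr\gamma$ follows from H\"older's inequality. The last claim follows
from Rotfel'd's inequality and $1/\beta\le2$. The other claims are immediate.

For (b), H\"older's inequality gives
$\|\sqrt\gamma\sqrt\xi\|_1\le\|\sqrt\gamma\,\xi^{v/2}\|_{2\beta}
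=K_v(\gamma,\xi)^{1/2}$. Now write
$K_v(\gamma,\xi)=\|\sqrt\gamma\,\xi^v\sqrt\gamma\|_\beta$ and use
$\xi^v\le c^v\sigma^v$. Part (c) is the Araki--Lieb--Thirring inequality, since
$v\beta=1-\beta$.

For (d), pinching and (a) give an eigenvalue $\lambda$ of $\sigma$, with
spectral projection $\Pi$, such that
$K_v(\gamma,\sigma)\le J^3\lambda^v\|\Pi\gamma\Pi\|_\beta$. Let
$\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Pi\gamma\Pi$, and let $j$
maximize $j\mu_j^\beta$. Summing the harmonic series gives
$\sum_i\mu_i^\beta\le(1+\log d)j\mu_j^\beta$, so
\[
 K_v(\gamma,\sigma)\le J^3(1+\log d)^2(\lambda j)^v\,j\mu_j.
\]
Let $\xi$ be maximally mixed on the span of the first $j$ eigenvectors. Then
$\xi\le\Pi/j\le\sigma/(\lambda j)$ and $F(\gamma,\xi)\ge j\mu_j$. Take
$c=1/(\lambda j)$.
\end{proof}

\subsection{Representation by tests}
The first lemma is the decoder estimate in the proof of
\cite[Proposition~5.1]{CHT}, with a different H\"older exponent.

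\begin{lemma}\label{lem:tests-upper}
For every tested ensemble with output ensemble $\omega$, every state $\sigma$,
and every $(u,v)\in\Delta$,
\begin{equation}
 u\log N+(1+v)\log\sum_xp_xK_v(\gamma_x,\sigma)^\beta\le\Psi_{u,v}(\omega|\sigma).
\end{equation}
\end{lemma}
\begin{proof}
For $u=0$ the claim reads $\sum_xp_x\Tr\gamma_x\le1$. Let $u>0$, fix a faithful
state $\tau$, and put $a_x=\|\tau^{u/2}T_x\tau^{u/2}\|_{1/u}$. Then
$T_x=a_x\tau^{-u/2}\eta_x^u\tau^{-u/2}$ for some state $\eta_x$, so
$K_v(\gamma_x,\sigma)\le a_xg_x(\tau,\sigma)$. By Araki--Lieb--Thirring,
$a_x^{1/u}\le\Tr\tau T_x^{1/u}\le\Tr\tau T_x$, and therefore
$\sum_xp_xa_x^{1/u}\le1/N$. Since $1/\beta=u+(1+v-u)$, H\"older's inequality
gives
\[
 \Bigl(\sum_xp_x(a_xg_x)^\beta\Bigr)^{1+v}
 \le N^{-u}\Bigl(\sum_xp_xg_x^{\frac1{1+v-u}}\Bigr)^{1+v-u}.
\]
Take logarithms and the infimum over $\tau$.
\end{proof}

On tensor powers this bound is asymptotically attained. The proof needs a
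reference state $\tau$ that is close to the average of the optimal auxiliary
operators. For $v=u$, such an identity is derived by differentiation in
\cite[Lemma~3.4]{CHT}. We obtain it from a fixed-point theorem, which requires
neither convexity in $\tau$ nor faithful signal states.

\begin{lemma}\label{lem:tests-lower}
Let $\omega$ be an output ensemble of $\W$, let $\sigma\in\Sc(E)$ and
$(u,v)\in\Delta$, and let $\psi<\Psi_{u,v}(\omega|\sigma)$ be real. For all
large $k$ there is a tested ensemble for $\W^{\otimes k}$ such that
\begin{equation}
 N^uK_v(\gamma_z,\sigma^{\otimes k})\ge e^{k\psi}\qquad\text{for every letter }z,
\end{equation}
and such that the operators $\gamma_z$ differ only by permutations of the $k$
copies of $E$.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_{u,v}(\omega|\sigma)$. If $u=0$, then $\Psi=0$, and one letter
with test $I$ suffices. Let $u>0$.

\emph{A self-consistent reference.} Let $\mathcal Z$ be the compact convex set
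of families $\zeta=(\zeta_x)$ of positive semidefinite operators on $B$ with
$\sum_xp_x\Tr\zeta_x=1$. For faithful $\tau$, put
\[
 \Phi(\tau,\zeta)=\sum_xp_x
 K_v\bigl(\mathcal T_x^\dagger(\tau^{-u/2}\zeta_x^u\tau^{-u/2}),\sigma\bigr).
\]
This function is jointly continuous. It is concave in $\zeta$, by
Lemma~\ref{lem:K}(a) and operator concavity of $t^u$. Writing
$\zeta_x=w_x\eta_x$ with states $\eta_x$, we find
\[
 \max_{\zeta\in\mathcal Z}\Phi(\tau,\zeta)
 =\max_{w\ge0,\ \sum_xp_xw_x=1}\sum_xp_xw_x^ug_x
 =\|g\|_{L^{1/(1-u)}(p)}\ge\|g\|_{L^{1/(1+v-u)}(p)}\ge e^\Psi.
\]
Fix $0<\varepsilon<1$ and let
$\tau(\zeta)=(1-\varepsilon)\sum_xp_x\zeta_x+\varepsilon I/d_B$. The
correspondence that sends $\zeta$ to the set of maximizers of
$\Phi(\tau(\zeta),\cdot)$ has nonempty convex values and a closed graph. By
Kakutani's theorem \cite{Kakutani} it has a fixed point. We thus obtain
$\zeta\in\mathcal Z$ and a faithful state $\tau$ with
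\begin{equation}
 \Phi(\tau,\zeta)\ge e^\Psi,\qquad(1-\varepsilon)\sum_xp_x\zeta_x\le\tau.
 \label{eq:fixed-point}
\end{equation}

\emph{Extraction of tests.} For a word $z=x_1\cdots x_k$, let
$\mathcal T_z^\dagger$ be the map associated with $\bigotimes_i\omega_{BE,x_i}$.
Take spectral decompositions
\[
 \zeta_z:=\bigotimes_i\zeta_{x_i}=\sum_{\mu>0}\mu\,\Theta_{z,\mu},\qquad
 \tau^{\otimes k}=\sum_\lambda\lambda\Pi_\lambda.
\]
Let $J$, polynomial in $k$, bound the number of types, the number of values of
$\lambda$, and the number of values of $\mu$ over all words. By pinching,
\[
 Y_z:=(\tau^{\otimes k})^{-u/2}\zeta_z^u(\tau^{\otimes k})^{-u/2}
 \le J\sum_{\lambda,\mu}(\mu/\lambda)^u\,\Pi_\lambda\Theta_{z,\mu}\Pi_\lambda.
\]
Multiplicativity gives
$\Phi(\tau,\zeta)^k=\sum_zp^{\otimes k}(z)
K_v(\mathcal T_z^\dagger(Y_z),\sigma^{\otimes k})$.
Let $\mathsf Z$ be the type class that contributes most to this sum, and let
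$\pi$ be its probability. By Lemma~\ref{lem:K}(a), there is a pair
$(\lambda,\mu)$ such that
\begin{equation}
 e^{k\Psi}\le J^6\pi(\mu/\lambda)^u
 K_v\bigl(\mathcal T_z^\dagger(T_z),\sigma^{\otimes k}\bigr),
 \qquad T_z:=\Pi_\lambda\Theta_{z,\mu}\Pi_\lambda.
 \label{eq:dominant}
\end{equation}
The construction is permutation covariant, so the same pair works for every
$z\in\mathsf Z$.

Use the uniform distribution on $\mathsf Z$, the product inputs, and the tests
$T_z$. From $\Theta_{z,\mu}\le\zeta_z/\mu$ and \eqref{eq:fixed-point} we get
\[
 \frac1{|\mathsf Z|}\sum_{z\in\mathsf Z}T_z
 \le\frac1{\pi\mu}\Pi_\lambda\Bigl(\sum_xp_x\zeta_x\Bigr)^{\otimes k}\Pi_\lambda
 \le\frac{\lambda}{\pi\mu(1-\varepsilon)^k}\,I.
\]
As $u\le1$, this gives $N^u\ge(1-\varepsilon)^k\pi(\mu/\lambda)^u$. With
\eqref{eq:dominant}, we obtain
$N^uK_v(\gamma_z,\sigma^{\otimes k})\ge J^{-6}(1-\varepsilon)^ke^{k\Psi}$.
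Choose $\varepsilon$ small and then $k$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
One letter with $T=I$ and $\sigma=\gamma$ shows that $\Gamma^\sharp_{u,v}\ge0$.
Lemmas~\ref{lem:K}(c) and~\ref{lem:tests-upper} give
$\Gamma^\sharp_{u,v}\le\Psi^\sharp_{u,v}$. On $n$ uses, a maximally mixed
$\tau$ gives $g_x\le d_B^{nu}$ by Lemma~\ref{lem:K}(a), which proves the upper
bound.

If Eve is classical, every operator $\mathcal T_x^\dagger(Y)$ is diagonal.
Applying the same channel to both arguments cannot decrease $K_v$, by data
processing for the sandwiched divergence of order $\beta\ge1/2$
\cite[Theorem~1]{FL}. We may therefore take $\sigma$ diagonal in
$\Psi^\up_{u,v}$. In $\Psi^\dn_{u,v}$ it is diagonal already. Apply
Lemma~\ref{lem:tests-lower} to $\W^{\otimes n}$ and use the equality case of
Lemma~\ref{lem:K}(c). Since $\sigma^{\otimes k}\in\Sigma^\sharp_{nk}$, this
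gives $n\Gamma^\sharp_{u,v}(\W)\ge\Psi_{u,v}(\omega|\sigma)$.
\end{proof}

\section{Converse bounds}\label{sec:converse}
An $(n,M)$ transmission code is a tested ensemble for $\W^{\otimes n}$ with
$p_m=1/M$, $T_m=\Lambda_m$, and $N=M$. We denote its operators by
$\gamma_m^\Cc$. Every $\xi$ allowed in \eqref{eq:FL} is supported on the event
$M=\widehat M$, so
\begin{equation}
 F(\rho_{M\widehat ME^n},\xi)=F(\widehat\gamma,\xi),\qquad
 \widehat\gamma:=\frac1M\sum_m\proj{mm}\otimes\gamma_m^\Cc.
 \label{eq:F-blocks}
\end{equation}
For $S,S'\ge0$, define
\[
 \ov(S,S'):=\min_{0\le Y\le I}\{\Tr SY+\Tr S'(I-Y)\}
 =\tfrac12(\Tr S+\Tr S'-\|S-S'\|_1).
\]
This overlap is monotone in each argument, jointly homogeneous, and additive
over direct sums. In particular,
\begin{equation}
 1-\tfrac12\|\rho_{M\widehat ME^n}-\kappa\otimes\sigma\|_1
 =\frac1M\sum_m\ov(\gamma_m^\Cc,\sigma).
 \label{eq:G-blocks}
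\end{equation}
The quantum Chernoff inequality \cite[Theorem~1]{Audenaert} states that
\begin{equation}
 \ov(S,S')\le\Tr S^\beta S'^{\,1-\beta}.
 \label{eq:Audenaert}
\end{equation}

\begin{proposition}[Converse at every blocklength]\label{prop:converse}
Every $(n,M)$ transmission code with $\log M\ge nR$ satisfies, for all
$(u,v)\in\Delta$,
\begin{equation}
 F_L(\Cc)\le e^{-n[uR-vL-\Psi^\up_{u,v}(\W)]},\qquad
 G^\sharp(\Cc)\le e^{-n[uR-\Gamma^\sharp_{u,v}(\W)]/(1+v)}.
\end{equation}
\end{proposition}
\begin{proof}
If $\xi\le e^{nL}\kappa\otimes\sigma$, Lemma~\ref{lem:K}(b) gives
\[
 F(\widehat\gamma,\xi)\le e^{nvL}K_v(\widehat\gamma,\kappa\otimes\sigma)
 =e^{nvL}\Bigl(\frac1M\sum_mK_v(\gamma_m^\Cc,\sigma)^\beta\Bigr)^{1+v}.
\]
Lemma~\ref{lem:tests-upper} with $N=M$ proves the first bound. The second
follows from \eqref{eq:G-blocks}, \eqref{eq:Audenaert}, and
Definition~\ref{def:Gamma}, because $\rho_{E^n}\in\Sigma_n^\dn$.
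\end{proof}

The next example shows that the Petz form is needed in
Theorem~\ref{thm:trace}.

\begin{proposition}\label{prop:separation}
Let $d>64$ and $\epsilon=d^{-1/2}$. Let $\W$ measure its input
$a\in\{1,\dots,d\}$, give $a$ to Bob, and give Eve the pure state
$|\psi_a\rangle=\sqrt\epsilon\,|0\rangle+\sqrt{1-\epsilon}\,|a\rangle$. At
$R=\log d$,
\[
 \sup_{(u,v)\in\Delta}\frac{uR-\Psi^\up_{u,v}(\W)}{1+v}
 \le\frac13\log d<\frac12\log d-\log2\le E_T^\up(R).
\]
\end{proposition}
\begin{proof}
Write $\psi_a=\proj{\psi_a}$. Uniform inputs with tests $\proj a$ have $N=d$
and $\gamma_a=\psi_a$. Here
$K_v(\psi_a,\sigma)=\langle\psi_a|\sigma^v|\psi_a\rangle$. This is at least
$\epsilon$ for $\sigma=\proj0$, and at least $d^{-v}$ for
$\sigma=d^{-1}\sum_a\psi_a$. Lemma~\ref{lem:tests-upper} therefore gives
$uR-\Psi^\up_{u,v}\le\min\{v,\frac12\}\log d$, and the first inequality
follows.

For any $(n,M)$ code, $\gamma_m^\Cc=\sum_zc_{mz}\psi_z$, where $z$ ranges over
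input words and $c_{mz}=\langle z|\rho_m|z\rangle\langle z|\Lambda_m|z\rangle$.
The Gram matrix of the vectors $|\psi_z\rangle$ is at least
$(1-\epsilon)^nI\ge2^{-n}I$. Hence $H_m=\sum_z\sqrt{c_{mz}}\,\psi_z$ satisfies
$H_m^2\ge2^{-n}\gamma_m^\Cc$, and so $(\gamma_m^\Cc)^{1/2}\le2^{n/2}H_m$. Put
$w_z=\sum_m\sqrt{c_{mz}}$. Cauchy--Schwarz gives $\sum_zw_z^2\le M$. The matrix
with entries $|\langle\psi_z|\psi_{z'}\rangle|^2$ has norm
$(1+(d-1)\epsilon^2)^n\le2^n$, so $\|\sum_mH_m\|_2^2\le2^nM$. By
\eqref{eq:G-blocks} and \eqref{eq:Audenaert} with $\beta=1/2$,
\[
 G^\up(\Cc)\le\frac{2^{n/2}}M\Bigl\|\sum_mH_m\Bigr\|_2\le\frac{2^n}{\sqrt M}.
 \qedhere
\]
\end{proof}

\section{Achievability of the strong converse exponents}\label{sec:coding}
Theorems~\ref{thm:leakage} and~\ref{thm:trace} are proved by the same three
steps.
\begin{enumerate}
\item We attach to tested ensembles a set of triples $(r,s,t)$. Here $r$ is a
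rate that Bob can resolve, $s$ is an exponential cost, and $t$ is a leakage
rate. The information quantity is at most the supremum of $ur-s-vt$ over this
set.
\item We turn each triple into codes. Local randomization at rate $[t-L]_+$
reduces the leakage to $L$, and Bob pays for any total rate in excess of $r$.
The resulting cost is
\begin{equation}
 e_{R,L}(r,s,t):=s+\bigl[R-r+[t-L]_+\bigr]_+
 =\max_{(u,v)\in\Delta}\{s+u(R-r)+v(t-L)\}.
 \label{eq:cost}
\end{equation}
\item A minimax argument selects the best triple.
\end{enumerate}

\subsection{Time sharing and random codes}\label{sec:common}
\begin{lemma}\label{lem:minimax}
Let $\Ac\subseteq\mathbb R^3$ be nonempty and closed under midpoints, and put
$h(u,v)=\sup_{\Ac}(ur-s-vt)$. For every nonempty compact convex
$\Delta'\subseteq\Delta$,
\[
 \inf_{(r,s,t)\in\Ac}\ \max_{(u,v)\in\Delta'}\{s+u(R-r)+v(t-L)\}
 =\sup_{(u,v)\in\Delta'}\{uR-vL-h(u,v)\}.
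\]
\end{lemma}
\begin{proof}
Neither side changes if $\Ac$ is replaced by its closure, which is convex. The
objective is affine in each group of variables and $\Delta'$ is compact, so
Sion's minimax theorem \cite{Sion} applies.
\end{proof}

We use the matrix Chernoff bound \cite{AW,Tropp} in the following form. If
$0\le Z_i\le I$ are independent random matrices in dimension $d$ and
$\sum_i\Ex Z_i\le\mu I$, then for $y\ge0$,
\begin{equation}
 \Pr\Bigl\{\Bigl\|\sum_iZ_i\Bigr\|_\infty>2\mu+y\Bigr\}
 \le d\,e^{(e-1)\mu-(2\mu+y)}\le d\,e^{-y}.
 \label{eq:Chernoff}
\end{equation}
It converts tests into a decoder, as in \cite{OB} and
\cite[Section~6.3]{CHT}. Given a tested ensemble for $\W^{\otimes n}$ and
positive integers $M,\ell$, draw independent letters $X_{ml}\sim p$ for
$m\le M$ and $l\le\ell$. Put
\begin{equation}
 c:=n^2+2M\ell/N.
\end{equation}
By \eqref{eq:Chernoff}, $\sum_{m,l}T_{X_{ml}}\le cI$ except with probability at
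most $d_B^ne^{-n^2}$. We call such an array \emph{decodable}. Alice encodes $m$
as $\ell^{-1}\sum_l\rho_{X_{ml}}$, and Bob completes the operators
$c^{-1}\sum_lT_{X_{ml}}$ to a POVM. Dropping positive terms, we obtain
\begin{equation}
 \gamma_m^\Cc\ge\frac1{c\ell}\sum_{l=1}^\ell\gamma_{X_{ml}}.
 \label{eq:code-blocks}
\end{equation}
Unless stated otherwise, we take $M=\lceil e^{nR}\rceil$ and
$\ell=\lceil e^{n[t-L]_+}\rceil$. If $\log N=nr+O(1)$, then
\begin{equation}
 s+\tfrac1n\log c\longrightarrow e_{R,L}(r,s,t).
 \label{eq:c-rate}
\end{equation}

A tested ensemble on $n_0$ uses is \emph{extended} to $n$ uses by taking
$\lfloor n/n_0\rfloor$ tensor copies of it and of any accompanying states on
Eve's system. On the remaining uses we take a fixed input and the test $I$, and
we let all accompanying states equal Eve's output.

\subsection{Achievability with leakage}
\begin{proof}[Proof of Theorem~\ref{thm:leakage}]
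\emph{Triples.} Let $\Ac_F$ consist of all $(r,s,t)$ for which, for some $n_0$,
there are a tested ensemble for $\W^{\otimes n_0}$ and states $\sigma,\xi_x$
with
\begin{equation}
 N=e^{n_0r},\qquad F(\gamma_x,\xi_x)\ge e^{-n_0s},\qquad
 \xi_x\le e^{n_0t}\sigma\qquad\text{for all }x.
\end{equation}
All three coordinates are nonnegative. Given two such constructions on $n_0$
and $n_0'$ uses, tensor $n_0'$ copies of the first with $n_0$ copies of the
second. This shows that $\Ac_F$ is closed under midpoints. We claim that
\begin{equation}
 \sup_{\Ac_F}(ur-s-vt)=\Psi^\up_{u,v}(\W),\qquad(u,v)\in\Delta.
 \label{eq:support}
\end{equation}
Lemmas~\ref{lem:K}(b) and~\ref{lem:tests-upper} give ``$\le$''. For ``$\ge$'',
take an output ensemble $\omega$ of $\W^{\otimes j}$, a state $\sigma$, and
$\psi<\Psi_{u,v}(\omega|\sigma)$. By Lemma~\ref{lem:K}(b), this inequality
survives a small admixture of the maximally mixed state, so we may assume that
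$\sigma$ is faithful. Take the tested ensemble of Lemma~\ref{lem:tests-lower}
on $jk$ uses. Apply Lemma~\ref{lem:K}(d) to one operator $\gamma_z$ and to
$\sigma^{\otimes k}$, which has polynomially many distinct eigenvalues.
Permuting the resulting state gives $\xi_z$ for all other letters. We obtain a
triple with $jk(ur-s-vt)\ge k\psi-O(\log k)$, which proves \eqref{eq:support}.

\emph{Codes.} Fix $(r,s,t)\in\Ac_F$ and extend its construction to $n$ uses.
Then $\log N=nr+O(1)$, $F(\gamma_x,\xi_x)\ge e^{-ns}$, and
$\xi_x\le e^{nt}\sigma$. Put $S=\Ex\xi_X+e^{nL}\sigma$. Our choice of $\ell$
gives $\xi_x/\ell\le S$. As in the covering argument of \cite{AW}, apply
\eqref{eq:Chernoff} on the support of $S$ to
$Z_l=\ell^{-1}S^{-1/2}\xi_{X_{ml}}S^{-1/2}$, with $\mu=1$. Except with
probability at most $Md_E^ne^{-n^2}$,
\[
 \bar\xi_m:=\frac1\ell\sum_l\xi_{X_{ml}}\le(n^2+2)S\qquad\text{for all }m.
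\]
For large $n$, fix a decodable array with this property.

Let $\sigma'=S/\Tr S$ and $C=2(n^2+2)$. Since $\Tr S\le2e^{nL}$, we have
$\bar\xi_m/C\le e^{nL}\sigma'$. The left side has trace less than one and the
right side has trace at least one. Some convex combination of the two is
therefore a state $\xi_m'$ with $\bar\xi_m/C\le\xi_m'\le e^{nL}\sigma'$. The
state $M^{-1}\sum_m\proj{mm}\otimes\xi_m'$ is allowed in \eqref{eq:FL}. By
\eqref{eq:code-blocks} and the monotonicity and joint concavity of $\sqrt F$,
\[
 \sqrt{F(\gamma_m^\Cc,\xi_m')}
 \ge\frac1{\sqrt{cC}}\cdot\frac1\ell\sum_l\sqrt{F(\gamma_{X_{ml}},\xi_{X_{ml}})}
 \ge\sqrt{\frac{e^{-ns}}{cC}}.
\]
Equations \eqref{eq:F-blocks} and \eqref{eq:c-rate} now give
$F_L(\Cc)\ge e^{-ne_{R,L}(r,s,t)-o(n)}$.

\emph{Optimization.} By Lemma~\ref{lem:minimax} and \eqref{eq:support}, the
infimum of $e_{R,L}$ over $\Ac_F$ is the right side of \eqref{eq:leakage}.
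Together with Proposition~\ref{prop:converse}, this proves the formula and the
existence of the limit.

Finally, \eqref{eq:support} shows that $\Psi^\up_{u,v}$ is convex on $\Delta$
and nonincreasing in $v$. For $L=0$ we may thus take $v=u$. The function
$uR-\Psi^\up_{u,u}$ is finite and concave on $[0,1]$, so omitting the endpoints
does not change its supremum.
\end{proof}

\subsection{Achievability in trace distance}
For $S=\sum_i\lambda_i\proj{e_i}\ge0$ and $S'=\sum_j\mu_j\proj{f_j}\ge0$,
written in complete orthonormal eigenbases, put
\[
 \ns(S,S'):=\sum_{i,j}\min\{\lambda_i,\mu_j\}|\langle e_i|f_j\rangle|^2.
\]
Following Nussbaum and Szko\l a \cite{NS}, for every Hermitian $Z$ we have
\begin{equation}
\begin{split}
 \Tr S(I-Z)^2+\Tr S'Z^2
 &=\sum_{i,j}\bigl(\lambda_i|\langle e_i|I-Z|f_j\rangle|^2
       +\mu_j|\langle e_i|Z|f_j\rangle|^2\bigr)\\
 &\ge\tfrac12\ns(S,S').
\end{split}
\label{eq:NS}
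\end{equation}
In particular, $\ov\ge\frac12\ns$. The next lemma measures the gain from local
randomization. It adapts the conditional second-moment method of \cite{CGLQ}
(see also \cite{RC}) to subnormalized operators and an arbitrary reference.

\begin{lemma}[Randomization]\label{lem:randomization}
Let $S_1,\dots,S_\ell$ be i.i.d.\ positive semidefinite matrices taking finitely
many values, and let $\sigma\ge0$. Then
\begin{equation}
 \Ex\ov\Bigl(\frac1\ell\sum_lS_l,\ \sigma+\Ex S_1\Bigr)
 \ge\frac14\,\Ex\ns(S_1,\ell\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Denote the left side by $\delta$. Let $Y$ project onto the negative eigenspace
of $\ell^{-1}\sum_lS_l-\sigma-\Ex S_1$. It attains the minimum defining the
overlap and is a symmetric function of the $S_l$. Put $Y_l=\Ex[Y|S_l]$,
$\bar Y=\Ex Y$, and $Z_l=\bar Y-Y_l$. By symmetry,
\[
 \delta=\Ex\Tr S_1Y_1+\Tr(\sigma+\Ex S_1)(I-\bar Y).
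\]
Consider the positive semidefinite form
$\langle U,V\rangle=\Ex\Tr\sigma U^\dagger V$. The $Z_l$ are independent and
centered, hence orthogonal. Conditioning on $S_l$ gives
$\langle I-Y,Z_l\rangle=\langle Z_l,Z_l\rangle$. Bessel's inequality therefore
yields
\[
 \ell\,\Ex\Tr\sigma Z_1^2\le\Ex\Tr\sigma(I-Y)^2=\Tr\sigma(I-\bar Y).
\]
Moreover, $I-Z_1=(I-\bar Y)+Y_1$ is a sum of two positive contractions, so
$(I-Z_1)^2\le2(I-\bar Y)+2Y_1$. Adding the two estimates gives
\[
 \Ex\bigl[\Tr S_1(I-Z_1)^2+\ell\Tr\sigma Z_1^2\bigr]\le2\delta.
\]
Now apply \eqref{eq:NS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
\emph{Triples.} Take a tested ensemble for $\W^{\otimes n_0}$ and
$\sigma\in\Sigma^\sharp_{n_0}$. With
$\gamma_x=\sum_i\lambda_{xi}\proj{e_{xi}}$ and $\sigma=\sum_j\mu_j\proj{f_j}$,
define the measures
\[
 \mathsf P(x,i,j)=p_x\lambda_{xi}|\langle e_{xi}|f_j\rangle|^2,\qquad
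 \mathsf Q(x,i,j)=p_x\mu_j|\langle e_{xi}|f_j\rangle|^2.
\]
Let $\Ac^\sharp$ consist of all triples
\[
 (r,s,t)=\frac1{n_0}\bigl(\log N,\ D(q\|\mathsf P),\ D(q\|\mathsf Q)\bigr)
\]
obtained in this way, where $q$ is a probability distribution supported where
both measures are positive. Tensor products show, as before, that $\Ac^\sharp$
is closed under midpoints. For $v>0$, the choice
$q\propto\mathsf P^\beta\mathsf Q^{1-\beta}$ gives
\begin{equation}
 -D(q\|\mathsf P)-vD(q\|\mathsf Q)
 =(1+v)\log\sum_xp_x\Tr\gamma_x^\beta\sigma^{1-\beta}
 \label{eq:Gibbs}
\end{equation}
whenever the right side is finite. For $v=0$ the right side does not depend on
$\sigma$. We then take $\sigma$ to be Eve's average output, whose support
contains that of every $\gamma_x$, and $q\propto\mathsf P$. Thus
\begin{equation}
 \sup_{\Ac^\sharp}(ur-s-vt)\ge\Gamma^\sharp_{u,v}(\W),\qquad(u,v)\in\Delta.
 \label{eq:support-T}
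\end{equation}

\emph{Codes.} Fix a triple and $L\ge0$. Extend the ensemble and $\sigma$ to $n$
uses, with $k=\lfloor n/n_0\rfloor$. By the law of large numbers, on a set of
$q^{\otimes k}$-probability tending to one,
\[
 \mathsf P^{\otimes k}\ge e^{-ns-o(n)}q^{\otimes k},\qquad
 \mathsf Q^{\otimes k}\ge e^{-nt-o(n)}q^{\otimes k}.
\]
For the extended ensemble it follows, uniformly in $a,a'>0$, that
\begin{equation}
 \Ex\ns(a\gamma_X,a'\sigma)
 =\sum\min\{a\mathsf P^{\otimes k},a'\mathsf Q^{\otimes k}\}
 \ge e^{-o(n)}\min\{ae^{-ns},a'e^{-nt}\}.
 \label{eq:typical}
\end{equation}

Let $\omega_E$ be Eve's average output for the extended ensemble, and put
$\sigma'=(\sigma+\omega_E)/2\in\Sigma^\sharp_n$. Then
$2\sigma'\ge\sigma+\Ex\gamma_X/c$. Consider the random variable
\[
 U=\frac1M\sum_m\ov\Bigl(\frac1{c\ell}\sum_l\gamma_{X_{ml}},\ \sigma'\Bigr)\in[0,1].
\]
Use $\ov(S,\sigma')\ge\frac12\ov(S,2\sigma')$ and
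Lemma~\ref{lem:randomization} with $S_l=\gamma_{X_{ml}}/c$. Together with
\eqref{eq:typical}, \eqref{eq:c-rate}, and $\ell e^{-nt}\ge e^{-nL}$, this gives
\begin{equation}
 \Ex U\ge\tfrac18\,\Ex\ns(\gamma_X/c,\ell\sigma)
 \ge e^{-n\max\{e_{R,L}(r,s,t),\,L\}-o(n)}.
 \label{eq:EU}
\end{equation}
Arrays that are not decodable contribute at most $d_B^ne^{-n^2}$ to $\Ex U$.
For large $n$, some decodable array therefore satisfies the last bound in
\eqref{eq:EU}. By \eqref{eq:G-blocks} and \eqref{eq:code-blocks}, its code has
$G^\up(\Cc)\ge U$.

If $\sharp={\dn}$, then $\sigma'$ is Eve's output for some input $\rho'$.
Replace every encoding state $\rho_m$ by $(\rho_m+\rho')/2$. The new operators
$\gamma_m^\Cc$ are at least half the old ones, and Eve's new marginal is at
least $\sigma'/2$. The new code thus has $G^\dn(\Cc)\ge U/2$.

\emph{Optimization.} Now let $L$ equal the right side of \eqref{eq:trace}. It
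lies in $[0,R]$ by Proposition~\ref{prop:comparison}. By its definition,
$uR-vL-\Gamma^\sharp_{u,v}\le L$ on $\Delta$. Lemma~\ref{lem:minimax} and
\eqref{eq:support-T} give $\inf_{\Ac^\sharp}e_{R,L}\le L$. Hence
$\limsup_n-\frac1n\log\sup_\Cc G^\sharp(\Cc)\le L$, which matches
Proposition~\ref{prop:converse}.
\end{proof}

\subsection{Secret-key generation}
\begin{proof}[Proof of Theorem~\ref{thm:generation}]
For a generation code with key distribution $(w_m)$, the right side of
\eqref{eq:G-blocks} becomes $\sum_m\ov(w_m\gamma_m^\Cc,\sigma/M)$.

For the converse, let $v=u>0$ and $\sigma\in\Sigma^\sharp_n$. Order the keys so
that $Q_m=\Tr(\gamma_m^\Cc)^\beta\sigma^{1-\beta}$ is nonincreasing. If
$Q_j>0$, the uniform distribution on the first $j$ keys gives a tested ensemble
with $N\ge j$. Since $u\beta=1-\beta$, Definition~\ref{def:Gamma} implies
$Q_j\le j^{\beta-1}e^{n\beta\Gamma^\sharp_{u,u}}$. By \eqref{eq:Audenaert} and
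H\"older's inequality,
\[
 \sum_m\ov(w_m\gamma_m^\Cc,\sigma/M)\le M^{\beta-1}\sum_mw_m^\beta Q_m
 \le\Bigl(\frac{1+\log M}M\Bigr)^{1-\beta}e^{n\beta\Gamma^\sharp_{u,u}}.
\]
This proves ``$\ge$'' in \eqref{eq:generation}, as the term $u=0$ is zero.

For achievability, let $L\ge0$ be the right side of \eqref{eq:generation}, and
let $\varepsilon>0$. Apply Lemma~\ref{lem:minimax} on the diagonal of $\Delta$.
By \eqref{eq:support-T}, there is a triple in $\Ac^\sharp$ with
\[
 e':=s+[R-r+t-L]_+\le L+\varepsilon.
\]
If $t\ge L$, then $e'=e_{R,L}(r,s,t)$, and the transmission codes constructed
above suffice. If $t<L$, put $R'=[R+t-L]_+\le R$. Use the random code of
Section~\ref{sec:common} with $M'=\lceil e^{nR'}\rceil$ messages and $\ell=1$.
Regard it as a generation code that uses only $M'$ of $M=\lceil e^{nR}\rceil$
keys. For a decodable array, its overlap with $\kappa\otimes\sigma$ is at least
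\[
 U'=\frac1{M'}\sum_{m\le M'}\ov\Bigl(\frac{\gamma_{X_{m1}}}c,\frac{M'}M\sigma\Bigr).
\]
We have $s+[R'-r]_+=e'$, because $r\ge0$, and $t+R-R'\le L$. Hence
$\ov\ge\frac12\ns$ and \eqref{eq:typical} give
$\Ex U'\ge e^{-n(L+\varepsilon)-o(n)}$. Select a decodable array as before. For
$\sharp={\dn}$, also mix each encoding state with an input that produces
$\sigma$. This proves \eqref{eq:generation}.

The last assertion follows from Proposition~\ref{prop:comparison} and
\eqref{eq:diagonal}. The endpoints may be omitted because $\Psi^\up_{u,u}$ is
finite and convex on $[0,1]$.
\end{proof}

\section{Classical channels}\label{sec:classical}
For a classical channel $W(b,e|a)$, an output ensemble is a family of laws
$\omega_x(b,e)$ obtained from a stochastic encoder. Put
\begin{equation}
 V_{u,v}(W):=\sup\bigl\{uI(X:B)_q-vI(X:E)_q-D(q_{BE|X}\|\omega\mid q_X)\bigr\},
\end{equation}
where the supremum is over finite families $(\omega_x)$ of this kind and joint
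laws $q_{XBE}$. The following formula extends that of \cite[Section~7]{CHT}
from the diagonal to $\Delta$.

\begin{proposition}[Classical variational representation]\label{prop:classical}
For a classical channel and $(u,v)\in\Delta$,
\[
 \Psi^\up_{u,v}(W)=\Gamma^\up_{u,v}(W)=\sup_{n\ge1}\frac1nV_{u,v}(W^{\otimes n}).
\]
\end{proposition}
\begin{proof}
The first equality is Proposition~\ref{prop:comparison}. In the rest of the
proof we treat a block as a single channel use.

Given $q$ with finite divergence, approximate it by joint types of length $k$
with the same support. Let $z$ be uniform on the type class of $q_X$, let $T_z$
indicate that $(z,b^k)$ has type $q_{XB}$, and let $\sigma$ be uniform on the
type class of $q_E$. Then $\log N=kI(X:B)+o(k)$. The operator $\gamma_z$
dominates a measure of mass $e^{-kD(q_{BE|X}\|\omega|q_X)-o(k)}$ that is
uniform on $e^{kH(E|X)+o(k)}$ points in the support of $\sigma$. Substitution
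in \eqref{eq:Gamma} proves ``$\ge$'' in the second equality.

Conversely, fix a tested ensemble with a finite value in \eqref{eq:Gamma}.
Dephasing the tests preserves $\gamma_x$ and cannot decrease $N$, so we treat
them as functions $T_x(b)$. An optimal reference is
$\sigma\propto(\sum_xp_x\gamma_x^\beta)^{1+v}$, which is diagonal. By
\eqref{eq:Gibbs}, the second term in \eqref{eq:Gamma} equals
$-D(q_{XE}\|p\gamma)-vD(q_{XE}\|p\times\sigma)$ for some $q_{XE}$. Extend this
law by $q(b|x,e)=\omega_x(b,e)T_x(b)/\gamma_x(e)$. With $\delta=D(q_X\|p)\ge0$
and $\theta=-\Ex_q\log T_X(B)\ge0$, we have
\begin{align*}
 D(q_{XE}\|p\gamma)&=\delta+\theta+D(q_{BE|X}\|\omega\mid q_X),\\
 D(q_{XE}\|p\times\sigma)&\ge\delta+I(X:E)_q,\\
 \log N&\le\delta+\theta+I(X:B)_q.
\end{align*}
The last line holds because its right side is the divergence of $q_{XB}$ from
the measure $p_xq_B(b)T_x(b)$, whose mass is at most $1/N$. When the three
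lines are combined, $\delta$ and $\theta$ have coefficients $u-1-v$ and $u-1$.
Both are nonpositive, which proves ``$\le$''.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
We first show that
\begin{equation}
 \Psi^\up_{u,v}(W)=\Gamma^\up_{u,v}(W)
 =\max_{q_{AE}}\bigl\{(u-v)H(B)_q+vH(B|E)_q-D_q\bigr\}.
 \label{eq:deterministic}
\end{equation}
For ``$\ge$'', take $X=B$ and the encoder $q_{A|B}$ in $V_{u,v}(W)$. The
divergence is then at most $D_q$, by data processing.

For ``$\le$'', take a law $q_{XB^nE^n}$ with finite divergence. Extend it to
$A^n$ using the true posterior of the input given $(X,B^n,E^n)$, which
preserves the divergence. Let $\bar q_{AE}$ be the average of its $n$
single-letter marginals. By the chain rule and convexity, the divergence is at
least $D(q_{E^n|A^n}\|W_{E|A}^{\otimes n}\mid q_{A^n})$. By subadditivity and
concavity of conditional entropy, this is at least $nD_{\bar q}$. Also,
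$I(X:B^n)-I(X:E^n)\le H(B^n|E^n)$, so
\[
 uI(X:B^n)-vI(X:E^n)\le n\bigl[(u-v)H(B)_{\bar q}+vH(B|E)_{\bar q}\bigr].
\]
This proves \eqref{eq:deterministic}.

The objective in \eqref{eq:deterministic} is continuous and concave on the
compact convex set of laws with $D_q<\infty$. Insert it in \eqref{eq:leakage}
and exchange the optimizations by Sion's theorem. Evaluating at the three
vertices of $\Delta$ gives \eqref{eq:single-F}. Since Eve is classical,
$E_T^\up(R)$ is the least $L\ge0$ with $E_F(R,L)\le L$. This gives
\eqref{eq:single-T}.
\end{proof}

\section{Conclusions}
Giving Bob and Eve separate R\'enyi orders extends the exponent \eqref{eq:CHT}
to all leakage rates and to the trace distance, for every finite-dimensional
wiretap channel. The fidelity criteria are governed by a sandwiched quantity
and the trace-distance criteria by a Petz-type quantity. The two agree for a
classical eavesdropper and can differ for a quantum one.

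Our general formulas are regularized, and for quantum Eve the quantity
$\Gamma^\sharp_{u,v}$ still contains an optimization over tests.
Lemma~\ref{lem:tests-lower} eliminates the tests in the sandwiched case using
the last inequality of Lemma~\ref{lem:K}(a), for which we have no Petz
counterpart. It remains open whether $\Gamma^\sharp_{u,v}$ can be written with
reference states alone, and which channels beyond Corollary~\ref{cor:single}
have single-letter exponents.

\appendix
\section{On the reliability--secrecy gap}\label{sec:gap}
For a transmission code, let $s_m$ be Bob's success probability and $\omega_m$
Eve's state for message $m$. The gap considered in \cite{CHT} is the positive
part of
\begin{equation}
 p_{\rm succ}-\delta_T
 =\max_\sigma\frac1M\sum_m\bigl(s_m-\tfrac12\|\omega_m-\sigma\|_1\bigr).
 \label{eq:gap}
\end{equation}
Define its exponent $E_{\rm gap}(R)$ as in \eqref{eq:exponents}. A constant
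encoder shows that $E_{\rm gap}(R)\le R$. A formula like \eqref{eq:CHT} or
\eqref{eq:trace} would make this finite function convex, and hence continuous
for $R>0$.

The channels below are classical, so we may take $\sigma$ diagonal and the
decoder deterministic. Eve observes a $d$-ary symbol through an erasure channel
with erasure probability $\epsilon\in(0,1)$. We write $S$ for the set of
unerased positions, $\pi(S)$ for its law, and $D(y\|1-\epsilon)$ for the binary
relative entropy.

\begin{proposition}[Discontinuity]
Suppose that the input is a $d$-ary symbol, $d\ge2$, which Bob receives without
noise. Put $C=1-\epsilon+\epsilon d$. Then $E_{\rm gap}(R)=R-\log C$ for
$R>\log d$, whereas
\[
 E_{\rm gap}(\log d)<\log(d/C)=E_F(\log d,0).
\]
\end{proposition}
\begin{proof}
Note that $\sum_S\pi(S)d^{n-|S|}=C^n$. Let $M\ge2d^n$ and fix $\sigma$. Let
$\theta$ be the total variation distance between $\pi$ and the law of $S$ under
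$\sigma$. At least $d^n$ messages are never decoded, and each contributes at
most $-\theta$ to the sum in \eqref{eq:gap}. For any other message, let $O_m$
be the set of Eve's outputs consistent with some word decoded as $m$. Then
$\omega_m(O_m)\ge s_m$, so this message contributes at most $\sigma(O_m)$. An
output with pattern $S$ lies in at most $d^{n-|S|}$ of these sets, so
$\sum_m\sigma(O_m)\le C^n+d^n\theta$. The gap is therefore at most $C^n/M$. To
attain this value, send $d^n$ messages as distinct words and all others as
uniformly random words, and let $\sigma$ be Eve's output for a uniform input.
This proves the first claim.

The function $D(y\|1-\epsilon)+y\log d$ has minimum $\log(d/C)$, attained at
$y_*=(1-\epsilon)/C$, where both terms are positive. In \eqref{eq:single-F}, a
law with non-erasure probability $y$ has $D_q\ge D(y\|1-\epsilon)$ and
$H(B|E)_q\le(1-y)\log d$, with equality for the symmetric law. Thus
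$E_F(\log d,0)=\log(d/C)$. Finally, use all $M=d^n$ words, and let $\sigma$ be
uniform on the outputs with $|S|=k:=\lfloor y_*n\rfloor$. The gap is at least
$\min\{\pi(|S|=k),d^{-k}\}$. Hence
$E_{\rm gap}(\log d)\le\max\{D(y_*\|1-\epsilon),y_*\log d\}<\log(d/C)$.
\end{proof}
An example with $E_{\rm gap}(R)>E_F(R,0)$ is given in
\cite[Proposition~A.1]{CHT}, so neither exponent dominates the other.

Now let $V$ be any discrete memoryless channel, with output alphabet
$\mathcal Y$. Let $M_V(n,\delta)$ be the largest size of a code of length $n$
with maximal error at most $\delta$. For $\lambda>0$, put
$R_V(\lambda)=\limsup_n\frac1n\log M_V(n,e^{-n\lambda})$. This nonincreasing
function is the generalized inverse of the reliability function of $V$.

\begin{proposition}[The gap encodes reliability functions]
Let $R_V$ be continuous at $\lambda>0$. Let $W_d$ have input $(a,j)$ with
$j\in\{1,\dots,d\}$. Bob receives $j$ and the output of $V$ on $a$. Eve
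receives $j$, erased independently with probability $\epsilon=e^{-\lambda}$.
For every $r\ge0$,
\[
 \lim_{d\to\infty}E_{\rm gap}(r+\log d;W_d)=\lambda+[r-R_V(\lambda)]_+.
\]
\end{proposition}
\begin{proof}
Let $K=\lceil e^{nr}\rceil$ and $K'=\min\{K,M_V(n,\epsilon^n/2)\}$. Of $Kd^n$
messages, send $K'd^n$ as pairs of a codeword for $V$ and a word $j^n$. Send
the others with a uniformly random $j^n$, and let $\sigma$ be Eve's output for
them. Messages of the second kind contribute at least zero to \eqref{eq:gap}.
Those of the first kind have $s_m\ge1-\epsilon^n/2$ and, because of the
all-erased output, $\frac12\|\omega_m-\sigma\|_1\le1-\epsilon^n$. The gap is
thus at least $K'\epsilon^n/(2K)$. Continuity at $\lambda$ gives ``$\le$'' for
every $d$.

Conversely, fix $0<y<1-\epsilon$ and put $\lambda_y=D(y\|1-\epsilon)$, so that
$\pi(|S|<yn)\le e^{-n\lambda_y}$. Given a code with $M\ge e^{nr}d^n$, let $J_m$
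be the set of words $j^n$ that occur in the decoding region of $m$. Let $O_m$
consist of Eve's outputs with $|S|\ge yn$ that are consistent with a word in
$J_m$. The $m$th term in \eqref{eq:gap} is at most
$s_m-\omega_m(O_m)+\sigma(O_m)$. Each output lies in at most
$|\mathcal Y|^nd^{(1-y)n}$ of the sets $O_m$, which bounds $\sum_m\sigma(O_m)$.

The difference $s_m-\omega_m(O_m)$ is an average over inputs $(a^n,j^n)$. An
input with $j^n\notin J_m$ contributes at most zero. Any other input
contributes at most $e^{-n\lambda_y}$ minus its probability of not being
decoded as $m$. The difference is therefore at most $e^{-n\lambda_y}$, and it
is positive only if some input is decoded as $m$ with error below
$e^{-n\lambda_y}$. Grouping these inputs by $j^n$ shows that there are at most
$d^nM_V(n,e^{-n\lambda_y})$ such messages. Hence
\[
 p_{\rm succ}-\delta_T\le
 e^{-n\lambda_y}\min\bigl\{1,e^{-nr}M_V(n,e^{-n\lambda_y})\bigr\}
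 +(|\mathcal Y|d^{-y})^n.
\]
Take exponents, let $d\to\infty$, and then let $y\to0$, so that
$\lambda_y\to\lambda$.
\end{proof}

\end{document}
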